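# How Much Regularization Can Help Exploration in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-barrier on a softmax policy was recently identified with the log-determinant of its Fisher information and proposed as an exploration mechanism for policy optimization. We determine how far this regularizer, or any other, can go. For an arbitrary class of reward errors, we prove that the best exploration–exploitation trade-off attainable by a regularizer *equals* the largest long-run average of confidence widths along a sequence of actions. This is the quantity that controls optimistic algorithms, and the eluder dimension determines it up to logarithmic factors. The proof constructs a concave barrier for every class. For linear rewards, the Fisher barrier is the only optimal regularizer. For a class of eluder dimension $n$, our barrier gives $\widetilde O(n\epsilon^{-2})$ last-iterate sample complexity in bandits and $\widetilde O(\sqrt{nT})$ regret in episodic Markov decision processes, omitting horizon and log-cardinality factors. Conversely, on some simple problems every regularizer fails while other exploration rules succeed.

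## 1 Introduction

The theory of exploration is built on optimism and posterior sampling. Policy optimization usually takes a third route: it maximizes the estimated return plus a regularizer of the policy. The regularizer is fixed in advance, so no confidence sets or visit counts are needed.

Cesani, Papini and Restelli [1] give this route a geometric foundation. In a $K$-armed bandit, the log-barrier $\sum_a\log\pi(a)$ is the log-determinant of the Fisher information matrix. Their Log-Barrier Stochastic Gradient Bandit (LB-SGB) algorithm uses it to obtain $O(\epsilon^{-5})$ sample complexity without an exploration assumption. They ask how to carry the idea to reinforcement learning.

Good regularizers are known for a few structures: unstructured bandits [2, 3], linear rewards [4] and tabular Markov decision processes (MDPs) [5]. Negative results concern particular choices, such as Boltzmann exploration [6]. This leaves a basic question open: *which problems can be explored by some regularizer, and which regularizer is best?*

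**Contributions.** We answer this question for every class of reward errors on a finite action set.

- We give an exact formula for the exploration cost of the best regularizer, and construct a concave barrier that attains it (Theorem 4.1).
- We prove that the Fisher barrier is the unique optimum for linear rewards. In particular, the LB-SGB objective is the unique optimum for unstructured bandits (Corollary 4.2).
- We show that a good regularizer exists if and only if the eluder dimension is small (Theorem 4.3). Annealing does not change this (Theorem 6.3).
- We obtain sample complexity and regret guarantees with general function approximation, including MDPs with unknown dynamics (Theorems 6.1 and 6.2).
- We exhibit easy bandits and MDPs that defeat every regularizer (Theorems 3.1 and 3.2). We also show that bonuses which are not gradients can be strictly more powerful (Proposition 4.4).

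All proofs are in Appendix B.

## 2 Preliminaries

**Notation.** There are $K\ge2$ actions. We write $\Delta$ for the simplex of policies, $\Delta^\circ$ for its relative interior, $u$ for the uniform policy and $e_a$ for the vertices. For $r,g\in\mathbb R^K$, let
$$\operatorname{gap}(\pi,r)=\max_a r(a)-\langle\pi,r\rangle,\qquad \|g\|_\pi^2=\sum_a\pi(a)g(a)^2 .$$
The symbols $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

**Regularized Rules.** A *rule* maps a reward estimate $v\in\mathbb R^K$ to a policy $P(v)\in\Delta$. It is *regularized* if some function $\mathcal B:\Delta\to[-\infty,\infty)$, not identically $-\infty$, satisfies
$$P(v)\in\operatorname*{argmax}_{\pi\in\Delta}\ \{\langle\pi,v\rangle+\mathcal B(\pi)\}\qquad\text{for all }v.$$
We then say that $\mathcal B$ *induces* $P$. It need not be concave, and ties may be broken arbitrarily. The definition covers all entropies and barriers, divergences to a fixed reference policy, and $\epsilon$-greedy.

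**Exploration Cost.** The true mean reward is $r=v+g$, where the error $g$ lies in a known class $\mathcal G\subseteq\mathbb R^K$ containing $0$. A policy explores well if it can be very suboptimal only when its own samples expose the error. For $\gamma>0$, define
$$\operatorname{cost}_\gamma(P)=\sup_{v\in\mathbb R^K,\ g\in\mathcal G}\Big\{\operatorname{gap}(P(v),v+g)-\gamma\|g\|_{P(v)}^2\Big\}.$$
This is the criterion underlying SquareCB and the decision-estimation coefficient [3, 7]. If $\pi_t=P(v_t)$ and $r-v_t\in\mathcal G$ for $t\le T$, then
$$\mathrm{Reg}:=\sum_t\operatorname{gap}(\pi_t,r)\le T\operatorname{cost}_\gamma(P)+\gamma\,\mathrm{Err},\qquad \mathrm{Err}:=\sum_t\|r-v_t\|_{\pi_t}^2. \tag{1}$$

The regularizer may depend on $\mathcal G$ and $\gamma$, but must work for every $v$. For example, if the reward is a known offset plus an unknown member of a class $\mathcal F$, then $\mathcal G=\mathcal F-\mathcal F$. Offsets can represent action prices, and very negative ones represent unavailable actions.

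**Eluder Dimension** [8]. For a nonempty $\mathcal G_0\subseteq[-1,1]^K$, let $\dim(\epsilon)$ be the largest length of a sequence of actions $a_i$ and functions $g_i\in\mathcal G_0$ such that, for some $\epsilon'\ge\epsilon$,
$$|g_i(a_i)|>\epsilon',\qquad \sum_{j<i}g_i(a_j)^2\le\epsilon'^2\qquad\text{for all }i.$$
We say that $\mathcal G_0$ *has dimension at most* $n\ge1$ if $\dim(\epsilon)\le n\log(e/\epsilon)$ for $\epsilon\in(0,1)$. Its *star hull* is $\{sg:|s|\le1,\ g\in\mathcal G_0\}$.

## 3 Limitations of Regularization

We begin with two problems that no regularizer can explore. Both use bounded rewards and no offsets.

**Limitations in Bandits.** The *cliff class* consists of the rewards $r_{i,y}$, for $2\le i\le K$ and $y\in\{0,1\}$. The reward $r_{i,y}(a)$ equals $1/2$ for $a<i$, equals $y$ for $a=i$, and equals $0$ for $a>i$. A prize can therefore be hidden only at the edge of the plateau.

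**Theorem 3.1 (Cliff).** *Let $T\le K-1$.*

*(a) For any regularized rules $P_1,\dots,P_T$, there are $r$ and $v$ in the cliff class such that the policies $\pi_t=P_t(v)$ have $\mathrm{Err}\le1$ and $\mathrm{Reg}\ge(T-1)/2$.*

*(b) There is a rule with $\mathrm{Reg}\le12\sqrt T$ for every $r$ in the class and every sequence of estimates with $\mathrm{Err}\le1$.*

The rule in (b) probes the edge of the estimated plateau. Part (a) shows that no regularized objective can express this behavior.

**Limitations in MDPs.** A *lock* has two actions and two latent states, good and bad. It starts in the good state, and stays there as long as the agent follows a secret sequence of $H$ actions. At step $h\le H+1$ the agent observes $x_h\in(0,1]$. For a threshold $\theta_h$, the good state emits from a density on $(0,\theta_h]$ and the bad state from a density on $(\theta_h,1]$. We set $\theta_1=1$, and all supports are bounded away from $0$. The *occupancy* of a Markov policy lists the laws of $(x_h,a_h)$ for $h\le H$ and of $x_{H+1}$.

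Any lock can be solved in $2H$ episodes. After the known part of the secret sequence, try both actions and keep the one that produces the smaller observation.

**Theorem 3.2 (Lock).** *Let $\mathcal B$ be any function of the occupancy whose supremum, over all locks and policies, is a real number. Let $\kappa>0$, and let the estimated return be $1/2-\kappa$ for ending in the good state and $1/2$ otherwise. There is a lock in which every policy that maximizes estimated return plus $\mathcal B$, up to an error $\kappa2^{-H}$, ends in the good state with probability at most $3\cdot2^{-H}$.*

If the good ending actually pays $1$, such a policy needs exponentially many episodes to find out. Thus accounting for state visitation, as suggested in [1], is not by itself sufficient under function approximation.

**Exploration and Potentials.** Both failures have the same cause. To make a policy try something, the regularizer must increase in that direction. These increases add up along a sequence of directions, whereas the regularizer is bounded above. The next section turns this observation into an identity.

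## 4 How Regularization Helps Exploration

**Sequential Width.** Define
$$w_g(\pi,a)=g(a)-\langle\pi,g\rangle-\gamma\|g\|_\pi^2,\qquad w(\pi,a)=\sup_{g\in\mathcal G}w_g(\pi,a)\ge0.$$
This is a confidence width in penalized form. It measures the advantage that action $a$ could hide from data collected by $\pi$.

A *sweep* is a piecewise-constant choice of actions $(a_t)_{t\in[0,\tau]}$ with finitely many switches. From an initial policy $\pi_0$, it generates
$$\dot\pi_t=e_{a_t}-\pi_t .$$
Thus $\pi_t$ is the distribution of past actions under exponential forgetting. Let
$$W_\tau(\pi_0)=\sup_{\text{sweeps}}\int_0^\tau w(\pi_t,a_t)\,dt,\qquad \lambda_\gamma(\mathcal G)=\limsup_{\tau\to\infty}\frac{W_\tau(u)}{\tau}.$$
We call $\lambda_\gamma$ the *sequential width*. It is a steady-state form of the sum of widths that bounds the regret of optimistic algorithms.

**Theorem 4.1 (Exact Cost of Regularization).** *For every class $\mathcal G\ni0$ and every $\gamma>0$,*
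$$\min_{P\ \mathrm{regularized}}\operatorname{cost}_\gamma(P)=\lambda_\gamma(\mathcal G),$$
*and a concave regularizer attains the minimum. Moreover, for every $\delta>\lambda_\gamma(\mathcal G)$, the barrier*
$$\mathcal B_\delta(\pi)=-\sup_{\tau\ge0}\{W_\tau(\pi)-\delta\tau\} \tag{2}$$
*is concave and upper semicontinuous, and every rule it induces has cost at most $\delta$.*

The left side concerns a single decision, while the right side concerns arbitrarily long sequences. The barrier links them by penalizing a policy for the excess width that could still be collected after it.

**The Fisher Barrier.** Let features $\phi(a)$ affinely span $\mathbb R^d$, and let $F(\pi)=\operatorname{Cov}_{a\sim\pi}\phi(a)$. This is the Fisher information of the family $\pi_\theta(a)\propto\pi(a)e^{\theta^\top\phi(a)}$ at $\theta=0$. Set
$$\mathcal B_F(\pi)=\frac1{4\gamma}\log\det F(\pi).$$

**Corollary 4.2 (Uniqueness).** *Let $\mathcal G$ consist of all affine functions of $\phi$. Then $\lambda_\gamma=d/(4\gamma)$, and a regularized rule attains this cost if and only if $\mathcal B_F$ induces it.*

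*If a concave upper semicontinuous $\mathcal B$ induces a rule of cost $d/(4\gamma)+\kappa$, then $\mathcal B-\mathcal B_F$ is $\kappa$-Lipschitz on $\Delta^\circ$ for the distance $\|\log\pi-\log\pi'\|_\infty$.*

When $\phi(a)$ is the vector of the first $K-1$ coordinates of $e_a$, we have $\det F(\pi)=\prod_a\pi(a)$ [1]. The optimal objective is then that of LB-SGB, with barrier parameter $\eta=4\gamma$.

**General Classes.** Beyond the linear case, the eluder dimension determines the sequential width.

**Theorem 4.3 (Eluder Characterization).** *Let $\mathcal G$ be the star hull of $\mathcal G_0\subseteq[-1,1]^K$, let $\gamma\ge2$, and set $\mathsf E_\gamma=\sup_{\epsilon>0}\min\{\epsilon,\dim(\epsilon)/\gamma\}$. Then*
$$\frac{c\,\mathsf E_\gamma}{\log\gamma}-\frac C\gamma\ \le\ \lambda_\gamma(\mathcal G)\ \le\ C\,\mathsf E_\gamma\log^2\gamma+\frac C\gamma .$$

Since $\mathsf E_\gamma\le\max\{1,\dim(1/\gamma)\}/\gamma$, a class of dimension at most $n$ has a barrier of cost $\widetilde O(n/\gamma)$, regardless of $K$.

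**Bonuses That Are Not Gradients.** One can instead add a policy-dependent bonus $\beta(\pi)\in\mathbb R^K$ to the reward. Call $\pi$ *stationary* for $v$ if it maximizes $q\mapsto\langle q,v+\beta(\pi)\rangle$ over $\Delta$. Define the cost of $\beta$ as before, with the supremum also taken over stationary policies.

**Proposition 4.4 (Exact Cost of Bonuses).** *For bounded $\mathcal G$, the smallest cost of a bonus is*
$$\sigma_\gamma(\mathcal G)=\max_{\pi\in\Delta}\sum_a\pi(a)w(\pi,a).$$
*It is attained by $\beta(\pi)=w(\pi,\cdot)$, for which stationary policies always exist. For the star hull of the thresholds $a\mapsto\mathbf 1\{a\ge i\}$ and $2\le\gamma\le K$,*
$$\sigma_\gamma\le\frac{1+\log(4\gamma)}{4\gamma},\qquad \lambda_\gamma\ge\frac c{\log\gamma}-\frac C\gamma .$$

The quantity $\sigma_\gamma$ is a penalized form of the decoupling coefficient used to analyze posterior sampling [9]. Regularizers therefore have the complexity associated with optimism, and general bonuses have that associated with posterior sampling. Linear rewards hide the difference, because their widths are, up to an additive constant, directional derivatives of $\mathcal B_F$.

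## 5 Barrier-Regularized Policy Optimization

We now use (2) in a learning algorithm, Barrier-Regularized Policy Optimization (BRPO). Throughout, $\mathcal G$ is the star hull of a class $\mathcal G_0\subseteq[-1,1]^K$ and $\delta>\lambda_\gamma(\mathcal G)$. The barrier never changes during learning.

**The Algorithm in Bandits.** Rewards lie in $[0,1]$, and their mean $r$ belongs to a finite class $\mathcal F\subseteq[0,1]^K$. Take $\mathcal G_0=\mathcal F-\mathcal F$ and any $\hat r_0\in\mathcal F$. At iteration $k\ge1$:

1. Choose $\pi_k$ maximizing $\langle\pi,\hat r_{k-1}\rangle+8\mathcal B_\delta(\pi)$.
2. Draw $N$ fresh samples from $\pi_k$.
3. Fit $\hat r_k\in\mathcal F$ by least squares on these samples alone.

**The Algorithm in MDPs.** Consider a finite layered MDP with horizon $H$, a fixed initial state and rewards in $[0,1/H]$. State–action pairs $x$ now play the role of the $K$ actions. A model $M$ gives a law $M(\cdot|x)$ on a finite set of outcomes, each consisting of a reward and a next state. The true model $M^*$ belongs to a finite class $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_H$, with one factor per layer.

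Write $J_M(\pi)$ for the expected return and $d_M^\pi\in\Delta$ for the occupancy averaged over the $H$ steps. Take
$$\mathcal G_0=\{x\mapsto\mathrm{TV}(M(\cdot|x),M'(\cdot|x)):M,M'\in\mathcal M\}.$$
In episode $t$, let $\mu_t(M)$ be proportional to the square root of the likelihood of past outcomes. Set $\hat M_t(\cdot|x)=\mathbb E_{M\sim\mu_t}M(\cdot|x)$, and execute a Markov policy $\pi_t$ maximizing
$$J_{\hat M_t}(\pi)+H\,\mathcal B_\delta\big(d^\pi_{\hat M_t}\big).$$

**Properties of the Barrier.** One barrier serves all transition models because its guarantee survives convex constraints.

**Lemma 5.1 (Constrained Maximizers).** *The barrier $\mathcal B_\delta$ is $(1+\gamma)$-Lipschitz on $\Delta$ in the $\ell_1$ norm. If $\pi$ maximizes $\langle\cdot,v\rangle+\mathcal B_\delta$ over a convex set $\mathcal D\subseteq\Delta$, then*
$$\langle q-\pi,v+g\rangle\le\delta+\gamma\|g\|_\pi^2\qquad\text{for all }q\in\mathcal D,\ g\in\mathcal G.$$

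## 6 Convergence of BRPO

### 6.1 Sample Complexity and Regret

**Theorem 6.1 (Bandits).** *Let $N\ge C\gamma\delta^{-1}\log(2L|\mathcal F|/\zeta)$. With probability at least $1-\zeta$, for all $k\le L$,*
$$\operatorname{gap}(\pi_{k+1},r)\le18\delta+2\cdot4^{-k}.$$
*If $\mathcal G_0$ has dimension at most $n$, suitable parameters make the last iterate $\epsilon$-optimal after $\widetilde O(n\epsilon^{-2}\log(2|\mathcal F|/\zeta))$ samples.*

**Theorem 6.2 (MDPs).** *For every $T$,*
$$\mathbb E\sum_{t=1}^T\Big(\max_\pi J_{M^*}(\pi)-J_{M^*}(\pi_t)\Big)\le HT\Big(\delta+\frac1\gamma\Big)+56\gamma H^2\log|\mathcal M|.$$
*If $\mathcal G_0$ has dimension at most $n$, suitable parameters give regret $\widetilde O(\sqrt{nH^3T\log|\mathcal M|})$.*

Neither bound involves a coverage assumption or a reward gap. The numbers of states and actions enter only through the class.

### 6.2 Worst-case Lower Bound

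By (1) and Theorem 4.3, a class of dimension at most $n$ has a barrier with $\mathrm{Reg}=\widetilde O(\sqrt{nT})$ whenever $\mathrm{Err}\le1$. The next result gives a converse for every class, even when the regularizer follows an arbitrary schedule.

**Theorem 6.3 (Schedules).** *Let $\mathcal G$ be the star hull of $\mathcal G_0\subseteq[-1,1]^K$. Suppose that $n\ge128$ is even and $\dim(\sqrt{n/T}/8)\ge n$. For any regularized rules $P_1,\dots,P_T$, there are $v\in\mathbb R^K$ and $r\in v+\mathcal G$ such that the policies $\pi_t=P_t(v)$ satisfy*
$$\mathrm{Err}\le1,\qquad \mathrm{Reg}\ge\frac{\sqrt{nT}}{24(1+\log(32T))}.$$

### 6.3 Discussion

Table 1 compares our results with the closest earlier guarantees.

| Reference | Reward class | Exploration mechanism | Guarantee |
|---|---|---|---|
| [1] | Unstructured | Log-barrier, gradient ascent | $O(\epsilon^{-5})$ samples |
| [2, 3, 10] | Unstructured | Log-barrier | Cost $(K-1)/(4\gamma)$, optimal |
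| [4] | Linear | Log-determinant | Cost $O(d/\gamma)$ |
| [7] | General | Min–max problem for each estimate | Cost bounded by eluder dimension or star number |
| **This work** | **General** | **Fixed concave barrier** | **Cost $\lambda_\gamma$, optimal among all regularizers** |

*Table 1: Exploration guarantees for bandits.*

Our results concern maximizers of regularized objectives. They do not analyze the gradient dynamics of LB-SGB, and we do not claim that (2) is efficiently computable for every class.

The lower bounds rule out guarantees that depend on the estimator only through its on-policy error. They do not apply to regularizers built from the data, or to estimators that explore by being optimistic or randomized. The class-by-class converse uses unrestricted offsets. Theorem 3.1 shows that the obstruction also occurs without them.

## 7 Conclusion

The best regularizer for exploration pays exactly the sequential width of the error class, and a value function for accumulating that width provides the barrier. This singles out the Fisher log-determinant for linear rewards and extends its guarantee to general classes and to MDPs. It also shows that a fixed objective cannot go beyond the eluder dimension. Two questions remain: which nonlinear classes have efficiently computable near-optimal barriers, and when policy updates driven by the bonuses of Proposition 4.4 converge.

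## A Detailed Related Works

**Barriers in Bandits.** The log-barrier induces inverse gap weighting [2, 3], whose exact optimality for unstructured bandits is known [10]. Foster et al. [4] used the log-determinant of the feature covariance for linear rewards. The new content of Corollary 4.2 is optimality, uniqueness and stability among all regularizers for arbitrary features.

**General Function Classes.** Foster et al. [7] bound the decision-estimation coefficient by the eluder dimension and by the star number. Qin and Zhang [11] construct low-regret covering designs under a sequential complexity condition. Exploration by optimization [12] computes a sampling distribution separately from the mirror descent iterate. These methods solve a design problem for the current estimate or iterate, and do not provide a fixed regularizer. By Theorem 3.1, such a regularizer need not exist. Thresholds are a known example separating the eluder dimension from the star number [13].

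**Objectives for MDPs.** Earlier objectives include occupancy entropy [14], tabular occupancy barriers [5] and coverability objectives [15]. The last depend on the dynamics, so Theorem 3.2 does not apply to them. Optimism and posterior sampling already achieve $\sqrt T$ regret under eluder conditions [16]. Theorem 6.2 obtains this rate with a fixed concave regularizer.

**Proof Techniques.** Building a potential as a supremum over paths is classical. It appears in cyclic monotonicity [17], underlies the universality of mirror descent [18], and is central to Mañé's critical value [19], the closest mathematical analogue of Theorem 4.1. We also use the counting argument of [8], the gap-comparison induction of [20] and tempered posteriors [21].

## B Proofs

### B.1 Auxiliary Results

**Lemma B.1.** *A rule $P$ is regularized if and only if there is a finite convex function $\Psi$ with $P(v)\in\partial\Psi(v)$ for all $v$. In this case,*
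$$\bar{\mathcal B}(\pi)=\inf_v\{\Psi(v)-\langle\pi,v\rangle\}$$
*is concave, upper semicontinuous, at most $\Psi(0)$, and equal to $-\infty$ outside $\Delta$. The maximizers of $\langle\cdot,v\rangle+\bar{\mathcal B}$ are exactly the elements of $\partial\Psi(v)$. An average of regularized rules is regularized.*

*Proof.* If $\mathcal B$ induces $P$, take $\Psi(v)=\max_\pi\{\langle\pi,v\rangle+\mathcal B(\pi)\}$. Conversely, given $\Psi$, we have $\langle\pi,v\rangle+\bar{\mathcal B}(\pi)\le\Psi(v)$, with equality exactly when $\pi\in\partial\Psi(v)$. Thus $\bar{\mathcal B}$ induces $P$. As an infimum of affine functions, it is concave and upper semicontinuous.

The subgradient inequality at $v'$ gives
$$\Psi(v')-\Psi(v)\le\max_a\,(v'-v)(a). \tag{3}$$
If $\pi\notin\Delta$, some $v$ satisfies $\langle\pi,v\rangle>\max_av(a)$. Scaling this $v$ and using (3) gives $\bar{\mathcal B}(\pi)=-\infty$. For the last claim, average the functions $\Psi$. ∎

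If $\mathcal B$ is concave and upper semicontinuous, this construction gives $\bar{\mathcal B}=\mathcal B$ by the Fenchel–Moreau theorem.

Call a pair $(g,a)$ *$\delta$-safe* for $P$ if
$$w_g(\pi,a)+\langle e_a-\pi,v\rangle\le\delta \tag{4}$$
for all $v$, with $\pi=P(v)$. Then $\operatorname{cost}_\gamma(P)\le\delta$ exactly when all pairs with $g\in\mathcal G$ are $\delta$-safe.

**Lemma B.2.** *Let $P$ be regularized, and suppose that every pair $(0,a)$ is $\delta$-safe.*

*(i) For a $\delta$-safe pair, (4) holds for all $v$ and all $\pi\in\partial\Psi(v)$.*

*(ii) The function $\bar{\mathcal B}$ is finite and locally Lipschitz on $\Delta^\circ$. Let $\pi_0\in\Delta^\circ$, $q\in\Delta$ and $\pi_t=q+e^{-t}(\pi_0-q)$. Wherever the derivative exists,*
$$\frac d{dt}\bar{\mathcal B}(\pi_t)\ge\sum_aq(a)\,w_{g_a}(\pi_t,a)-\delta$$
*for every choice of $\delta$-safe pairs $(g_a,a)$.*

*Proof.* (i) Where $\Psi$ is differentiable, $P(v)=\nabla\Psi(v)$. For a finite convex function, $\partial\Psi(v)$ is the closed convex hull of the limits of gradients at points tending to $v$ [17, Theorem 25.6]. The left side of (4) is continuous in $(v,\pi)$ and affine in $\pi$, so the inequality extends.

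(ii) Safety of $(0,a)$ at $v=se_a$ gives $s(1-P(se_a)(a))\le\delta$. Hence $P(se_a)\to e_a$ as $s\to\infty$. The set where $\bar{\mathcal B}$ is finite is convex and contains every $P(v)$. It is therefore dense in $\Delta$ and contains $\Delta^\circ$.

A finite concave function on $\Delta^\circ$ is locally Lipschitz and has a supergradient at every point. Let $\xi$ be a supergradient at $\pi_t$. Then $\pi_t$ maximizes $\langle\cdot,-\xi\rangle+\bar{\mathcal B}$, so $\pi_t\in\partial\Psi(-\xi)$. By (i),
$$\langle e_a-\pi_t,\xi\rangle\ge w_{g_a}(\pi_t,a)-\delta .$$
Where it exists, the derivative of $\bar{\mathcal B}(\pi_t)$ equals $\langle q-\pi_t,\xi\rangle$. Averaging over $a\sim q$ proves the claim. ∎

### B.2 Proofs for Section 3

**Proof of Theorem 3.1.** (a) Let $P=T^{-1}\sum_tP_t$, which is regularized. Put $v_i=r_{i,0}$ for $2\le i\le K$ and $v_{K+1}\equiv1/2$. Since $v_{i+1}-v_i=e_i/2$, the subgradient inequality and (3) give
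$$\frac12\sum_{i=2}^KP(v_i)(i)\le\Psi(v_{K+1})-\Psi(v_2)\le\frac12 .$$
Hence some $i$ satisfies $\sum_tP_t(v_i)(i)\le T/(K-1)\le1$. Take $v=v_i$ and $r=r_{i,1}$. Then $r-v=e_i$, so $\mathrm{Err}\le1$. Every action other than $i$ has gap at least $1/2$, which gives the regret bound.

(b) The claim is trivial for $T<32$. Otherwise set $\gamma=\sqrt{32T}\ge32$. Given $v$, let $j$ be the largest index with $v(j)\ge1/4$, or $j=1$ if there is none. Put mass $16/\gamma$ on $j$ and another $16/\gamma$ on $j'=\min\{j+1,K\}$. Put the remaining mass on $j$ if $v(j)\ge3/4$, and on action $1$ otherwise.

If $|r-v|\ge1/4$ at $j$ or $j'$, then $\gamma\|r-v\|_\pi^2\ge1\ge\operatorname{gap}(\pi,r)$. Otherwise, $j$ is the last action with positive reward, and $r(j)=1$ exactly when $v(j)\ge3/4$. The remaining mass is then on an optimal action, so the gap is at most $32/\gamma$. Summing over rounds gives $\mathrm{Reg}\le32T/\gamma+\gamma\le12\sqrt T$. ∎

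**Proof of Theorem 3.2.** Let $S$ be the supremum of $\mathcal B$. Choose an occupancy $d$, arising in some lock, with $\mathcal B(d)>S-\kappa2^{-H}$. We build another lock in which $d$ is feasible.

Start with $\theta_1=1$ and $m_1=1$. Given $\theta_h$ with $d_h(x\le\theta_h)=m_h$, choose the secret action $k_h$ so that
$$m_{h+1}:=d_h(x\le\theta_h,\ a=k_h)\le m_h/2 .$$
Choose $\theta_{h+1}$ with $d_{h+1}(x\le\theta_{h+1})=m_{h+1}$, which is possible because observations have densities. Let the two emissions be the conditional laws of $x$ under $d_{h+1}$ on either side of this threshold. If $m_{h+1}=0$, take $\theta_{h+1}>0$ below the support, and let the good emission be uniform on $[\theta_{h+1}/2,\theta_{h+1}]$.

By induction on $h$, the policy $\pi_h(a|x)=d_h(a|x)$ has occupancy $d$ in the new lock. It ends in the good state with probability $m_{H+1}\le2^{-H}$, so its objective exceeds $1/2+S-2\kappa2^{-H}$. A policy that ends there with probability $s$ has objective at most $1/2+S-\kappa s$. If it is within $\kappa2^{-H}$ of optimal, then $s\le3\cdot2^{-H}$. ∎

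### B.3 Proofs for Section 4

**Proof of Theorem 4.1.** *Finiteness.* For $\pi\in\Delta^\circ$, Cauchy–Schwarz gives
$$g(a)-\langle\pi,g\rangle\le\sqrt{1/\pi(a)-1}\;\|g\|_\pi .$$
Hence $w(\pi,a)\le(1/\pi(a)-1)/(4\gamma)$. Along a sweep, $\frac d{dt}\sum_a\log\pi_t(a)=1/\pi_t(a_t)-K$. Since $u$ maximizes $\sum_a\log\pi(a)$, integration gives
$$W_\tau(u)\le\frac{\tau(K-1)}{4\gamma}. \tag{5}$$

*Lower bound.* Let $P$ be regularized with finite cost $\delta$. Apply Lemma B.2(ii) on each piece of a sweep started at $u$, with $q=e_{a_t}$, and take the supremum over $g$. For almost every $t$,
$$\frac d{dt}\bar{\mathcal B}(\pi_t)\ge w(\pi_t,a_t)-\delta .$$
Integration gives $W_\tau(u)\le\delta\tau+\Psi(0)-\bar{\mathcal B}(u)$. Therefore $\lambda_\gamma\le\delta$.

*Upper bound.* Fix $\delta>\lambda_\gamma$ and write $V=-\mathcal B_\delta\ge0$. The definition of $\lambda_\gamma$ and (5) give $V(u)<\infty$.

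For a fixed sweep, $\pi_t$ is affine in $\pi_0$. Each $w(\cdot,a)$ is a nonnegative supremum of affine functions. Thus $\int_0^\tau w(\pi_t,a_t)\,dt$ is convex in $\pi_0$, and it is lower semicontinuous by Fatou's lemma. Both properties pass to the supremum $V$.

For each $v$, the function $\langle\cdot,v\rangle-V$ therefore has a maximizer $\pi\in\Delta$, and $V(\pi)<\infty$. Fix an action $a$ and let $\pi_t=e_a+e^{-t}(\pi-e_a)$. Playing $a$ for time $s$ and then following an arbitrary sweep gives
$$V(\pi)\ge\int_0^s\big(w(\pi_t,a)-\delta\big)dt+V(\pi_s).$$
Optimality of $\pi$ gives $V(\pi)-V(\pi_s)\le\langle\pi-\pi_s,v\rangle$. Hence, for every $g\in\mathcal G$,
$$\int_0^s\big(w_g(\pi_t,a)-\delta\big)dt\le-(1-e^{-s})\langle e_a-\pi,v\rangle .$$
Dividing by $s$ and letting $s\downarrow0$ yields (4). Every rule induced by $\mathcal B_\delta$ thus has cost at most $\delta$.

*Attainment.* Take $\delta_k\downarrow\lambda_\gamma$, with corresponding rules $P_k$ and functions $\Psi_k$ normalized by $\Psi_k(0)=0$. By (3) and the Arzelà–Ascoli theorem, a subsequence of $\Psi_k$ converges locally uniformly to a convex function $\Psi$. For each $v$, let $P(v)$ be a limit point of $P_k(v)$ along this subsequence. Passing to the limit in the subgradient inequality and in (4) gives $P(v)\in\partial\Psi(v)$ and $\operatorname{cost}_\gamma(P)\le\lambda_\gamma$. By Lemma B.1, a concave regularizer induces $P$. ∎

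**Proof of Corollary 4.2.** Write $\psi(a)=\phi(a)-\mathbb E_\pi\phi$. For $\pi\in\Delta^\circ$, maximizing over affine functions gives
$$w(\pi,a)=\frac{\psi(a)^\top F(\pi)^{-1}\psi(a)}{4\gamma}.$$
Along a sweep, $\dot F=\psi(a_t)\psi(a_t)^\top-F$. Therefore
$$\frac d{dt}\mathcal B_F(\pi_t)=w(\pi_t,a_t)-\frac d{4\gamma}. \tag{6}$$

Any $\pi\in\Delta^\circ$ can be steered to any $\pi'\in\Delta^\circ$ in any time $\tau\ge\max_a\log(\pi(a)/\pi'(a))$. Indeed,
$$\pi_\tau=e^{-\tau}\pi+\int_0^\tau e^{t-\tau}e_{a_t}\,dt,$$
and $\pi'-e^{-\tau}\pi$ is nonnegative with total mass $1-e^{-\tau}$. It suffices to play each action on one interval of the appropriate weight.

Since $\mathcal B_F$ is bounded above, (6) gives $\lambda_\gamma\le d/(4\gamma)$. Sweeps from $u$ back to $u$ give equality.

Suppose a regularized rule has cost $d/(4\gamma)+\kappa$. By Lemma B.2(ii) and (6), $\bar{\mathcal B}-\mathcal B_F$ decreases at rate at most $\kappa$ along every interior sweep. Steering in both directions proves the Lipschitz claim.

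If $\kappa=0$, the difference is constant on $\Delta^\circ$. Both functions are concave and upper semicontinuous, the latter because $F$ is continuous and matrix-concave. Their boundary values are limits along segments from the interior [17, Theorem 7.5], so they agree on $\Delta$ up to that constant. Thus $\mathcal B_F$ induces the rule. Finally, an optimal rule exists by Theorem 4.1, and Lemma B.2(i) extends its guarantee to every rule induced by $\mathcal B_F$. ∎

The next lemma gives the lower bounds in Theorems 4.3 and 6.3.

**Lemma B.3.** *Let $\mathcal G$ be the star hull of $\mathcal G_0\subseteq[-1,1]^K$. Suppose $\dim(\epsilon)\ge2m$ for an integer $m\ge64$, and set*
$$\gamma=\frac m{16\epsilon},\qquad \delta_0=\frac{\epsilon}{3(1+\log(m/\epsilon^2))}.$$
*For every regularized rule, some pair $(g,a)$ with $g\in\mathcal G$ is not $\delta_0$-safe, where either $g=0$ or $g(a)=\epsilon$.*

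*Proof.* Rescaling an eluder sequence gives actions $a_1,\dots,a_{2m}$ and functions $g_i\in\mathcal G$ with
$$g_i(a_i)=\epsilon,\qquad \sum_{j<i}g_i(a_j)^2\le\epsilon^2 .$$
Suppose all pairs $(0,a)$ and $(g_i,a_i)$ are $\delta_0$-safe. Starting at any interior policy, perform two phases.

First, move toward the uniform distribution on $a_1,\dots,a_m$ for time $\tau=\log(m/\epsilon^2)$. By Lemma B.2(ii) with $g=0$, the value of $\bar{\mathcal B}$ falls by at most $\delta_0\tau$. At the end, for every $i>m$,
$$\|g_i\|_\pi^2\le e^{-\tau}+\epsilon^2/m=2\epsilon^2/m.$$

Second, play $a_{m+1},\dots,a_{2m}$ in order, each for time $1/m$. Each action adds mass at most $1/m$. While $a_i$ is played, we therefore have $\|g_i\|_{\pi_t}^2\le4\epsilon^2/m$, and
$$w_{g_i}(\pi_t,a_i)\ge\epsilon-\frac{2\epsilon}{\sqrt m}-\frac{4\gamma\epsilon^2}m\ge\frac\epsilon2 .$$
By Lemma B.2(ii), this phase raises $\bar{\mathcal B}$ by at least $\epsilon/2-\delta_0$.

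The net gain is at least $\epsilon/2-\delta_0(1+\tau)=\epsilon/6$. Repeating the two phases contradicts $\bar{\mathcal B}\le\Psi(0)$. ∎

**Lemma B.4.** *Fix a sweep, a unit time interval $I$, and $\epsilon,b>0$. The set of $t\in I$ for which some $g\in\mathcal G_0$ satisfies $|g(a_t)|>\epsilon$ and $\|g\|_{\pi_t}^2<b$ has measure at most $eb\dim(\epsilon)/\epsilon^2$.*

*Proof.* First consider a finite sequence with $|g_k(x_k)|>\epsilon$ and $\sum_{j<k}g_k(x_j)^2\le A$. Distribute its elements, in order, among $\lfloor A/\epsilon^2\rfloor+1$ lists. By averaging, $x_k$ can be appended to a list on which the sum of $g_k^2$ is at most $\epsilon^2$. Each list is then an eluder sequence, so the total length is at most $(A/\epsilon^2+1)\dim(\epsilon)$.

Divide $I$ into $N$ equal cells, and discard those containing a switch. From each remaining cell that meets the set in question, choose a time $t_k$ and a witness $g_k$, in chronological order. Since
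$$\|g\|_{\pi_t}^2\ge e^{-1}\int_{s\in I,\ s<t}g(a_s)^2\,ds,$$
the pairs $(a_{t_k},g_k)$ satisfy the preceding condition with $A=Neb$. Multiply the resulting count by $1/N$ and let $N\to\infty$. ∎

**Proof of Theorem 4.3.** *Upper bound.* We have $-\langle\pi,g\rangle\le\frac\gamma2\|g\|_\pi^2+\frac1{2\gamma}$. Optimizing the scale in the star hull gives
$$w(\pi,a)\le\frac1{2\gamma}+\sup_{g\in\mathcal G_0}\min\Big\{|g(a)|,\ \frac{g(a)^2}{2\gamma\|g\|_\pi^2}\Big\},$$
where a ratio with zero denominator is read as $+\infty$.

Let $x_0=\max\{\mathsf E_\gamma,1/\gamma\}\le1$ and $x\in(x_0,1)$. Suppose $w(\pi_t,a_t)>x+1/(2\gamma)$. Then, for some $g\in\mathcal G_0$ and some $\epsilon=2^jx$ with $0\le j\le\log_2\gamma$,
$$\epsilon<|g(a_t)|\le2\epsilon,\qquad \|g\|_{\pi_t}^2<\frac{2\epsilon^2}{\gamma x}.$$
Since $\epsilon>\mathsf E_\gamma$, we have $\dim(\epsilon)\le\gamma\mathsf E_\gamma$. By Lemma B.4, these times have measure at most $2e(1+\log_2\gamma)\mathsf E_\gamma/x$ in any unit interval $I$. Integrating over $x$ gives
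$$\int_Iw(\pi_t,a_t)\,dt\le\frac1{2\gamma}+x_0+2e(1+\log_2\gamma)\,\mathsf E_\gamma\log\gamma .$$
Summing over unit intervals proves the upper bound.

*Lower bound.* We may assume $\mathsf E_\gamma\ge256/\gamma$, since $\lambda_\gamma\ge0$. Put $x=\mathsf E_\gamma/2$, so that $\dim(x)\ge\gamma x\ge128$. Let $m=\lfloor\gamma x/2\rfloor$ and $\epsilon=m/(16\gamma)$. Then $m\ge64$, $x/64\le\epsilon\le x$, $\dim(\epsilon)\ge2m$ and $m/\epsilon^2\le4\gamma^2$. By Lemma B.3, every regularized rule has cost at least $c\,\mathsf E_\gamma/\log\gamma$. Theorem 4.1 completes the proof. ∎

**Proof of Proposition 4.4.** For any bonus $\beta$, every policy $\pi$ is stationary for $v=-\beta(\pi)$. The cost is therefore at least
$$\max_a\{w(\pi,a)+\langle e_a-\pi,v\rangle\}\ge\sum_a\pi(a)w(\pi,a).$$
For $\beta(\pi)=w(\pi,\cdot)$ and any $v$, stationarity says precisely that the left side is at most the right side. This bonus is continuous because $\mathcal G$ is bounded, so Kakutani's theorem gives a stationary policy for every $v$.

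For thresholds, write $S_a=\sum_{j\ge a}\pi(j)$ and $f(z)=\min\{1,1/(4\gamma z)\}$. Let $g=s\mathbf 1\{\cdot\ge i\}$ with $|s|\le1$.

- If $a\ge i$, then $w_g(\pi,a)=s(1-S_i)-\gamma s^2S_i\le f(S_i)\le f(S_a)$.
- If $a<i$, then $w_g(\pi,a)=-S_i(s+\gamma s^2)\le1/(4\gamma)\le f(S_a)$.

Since $f$ is nonincreasing,
$$\sum_a\pi(a)w(\pi,a)\le\int_0^1f(z)\,dz=\frac{1+\log(4\gamma)}{4\gamma}.$$
The actions $1,\dots,K$ form an eluder sequence at every scale below $1$. Thus $\mathsf E_\gamma=1$ when $\gamma\le K$, and Theorem 4.3 applies. ∎

### B.4 Proofs for Section 5

**Proof of Lemma 5.1.** Each $w(\cdot,a)$ is $(1+\gamma)$-Lipschitz in $\ell_1$. Under the same sweep, the distance between two trajectories contracts by the factor $e^{-t}$. Integrating and taking suprema proves the Lipschitz claim.

Let $\pi_t=q+e^{-t}(\pi-q)$. Theorem 4.1 and Lemma B.2(ii) give
$$\mathcal B_\delta(\pi_s)-\mathcal B_\delta(\pi)\ge\int_0^s\big(\langle q-\pi_t,g\rangle-\gamma\|g\|_{\pi_t}^2-\delta\big)\,dt$$
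for interior $\pi$, and hence for all $\pi\in\Delta$ by continuity. If $\pi$ is a maximizer over $\mathcal D$ and $q\in\mathcal D$, the left side is at most $-(1-e^{-s})\langle q-\pi,v\rangle$. Divide by $s$ and let $s\downarrow0$. ∎

### B.5 Proofs for Section 6

**Proof of Theorem 6.1.** We use the standard least-squares bound for a finite realizable class with values and observations in $[0,1]$ (see [10]). With probability at least $1-\zeta'$, a fit to $N$ independent samples from $\pi$ satisfies $\|\hat r-r\|_\pi^2\le C\log(2|\mathcal F|/\zeta')/N$. By a union bound, with probability at least $1-\zeta$, the errors $g_k=\hat r_k-r$ satisfy $\gamma\|g_k\|_{\pi_k}^2\le\delta$ for $1\le k\le L$. We work on this event.

Write $D(q)=\operatorname{gap}(q,r)$ and $D_k(q)=\operatorname{gap}(q,\hat r_k)$. Apply Lemma 5.1 with $v=\hat r_{k-1}/8$ and $g\in\{0,\pm g_k\}$. For all $q\in\Delta$,
$$D_{k-1}(\pi_k)\le8\delta,\qquad |\langle q-\pi_k,g_k\rangle|\le2\delta+\tfrac18D_{k-1}(q). \tag{7}$$

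Set $b_0=1$ and $b_k=4\delta+b_{k-1}/4$. We claim that $D_k\le2D+b_k$. This holds for $k=0$. If it holds for $k-1$, then (7) gives
$$|\langle q'-q,g_k\rangle|\le b_k+\tfrac14\big(D(q)+D(q')\big)\qquad\text{for all }q,q'. \tag{8}$$
Taking $q'$ greedy for $\hat r_k$ completes the induction, because
$$D_k(q)=D(q)-D(q')+\langle q'-q,g_k\rangle\le2D(q)+b_k .$$

Taking instead $q'$ greedy for $r$ in (8) gives $\frac34D(q)\le D_k(q)+b_k$. Now use $D_k(\pi_{k+1})\le8\delta$ and $b_k\le16\delta/3+4^{-k}$ to obtain the stated bound.

For the last claim, take $\delta=\epsilon/36$ and $L=\lceil\log_4(4/\epsilon)\rceil$. By Theorem 4.3, some $\gamma=\widetilde O(n/\epsilon)$ satisfies $\lambda_\gamma<\delta$. ∎

**Proof of Theorem 6.2.** Fix an episode and omit its index. Let $d=d^{\pi}_{\hat M}$ for the executed policy, and let $q=d^{\pi^*}_{\hat M}$ for a policy $\pi^*$ that is optimal in $M^*$. Let $\hat r$ be the mean reward in $\hat M$. With $D_{\rm H}^2(p,p')=1-\sum_o\sqrt{p(o)p'(o)}$, define
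$$g_M(x)=\mathrm{TV}\big(M^*(\cdot|x),M(\cdot|x)\big),\qquad z(x)=\mathbb E_{M\sim\mu}D_{\rm H}^2\big(M^*(\cdot|x),M(\cdot|x)\big).$$
Let $Z$ and $\hat Z$ be the expectations of $\sum_hz(x_h)$ under $(M^*,\pi)$ and $(\hat M,\pi)$, respectively.

*Regret in one episode.* A reward plus a continuation value lies in $[0,1]$. Telescoping the Bellman equations and using convexity of total variation gives, for every policy $\pi'$,
$$|J_{M^*}(\pi')-J_{\hat M}(\pi')|\le H\,\mathbb E_\mu\langle d^{\pi'}_{\hat M},g_M\rangle .$$
The occupancies of Markov policies in $\hat M$ form a convex set, on which $d$ maximizes $\langle\cdot,\hat r\rangle+\mathcal B_\delta$. Lemma 5.1 and $2\langle d,g\rangle\le1/\gamma+\gamma\|g\|_d^2$ yield
$$\begin{aligned}
J_{M^*}(\pi^*)-J_{M^*}(\pi)
&\le H\,\mathbb E_\mu\big[\langle q-d,\hat r+g_M\rangle+2\langle d,g_M\rangle\big]\\
&\le H(\delta+1/\gamma)+2\gamma H\,\mathbb E_\mu\|g_M\|_d^2\\
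&\le H(\delta+1/\gamma)+4\gamma\hat Z .
\end{aligned} \tag{9}$$
The last step uses $\mathrm{TV}^2\le2D_{\rm H}^2$.

*Change of model.* By convexity, $D_{\rm H}^2(M^*(\cdot|x),\hat M(\cdot|x))\le z(x)$. For any function $U$ of the outcome with values in $[0,H]$, the triangle inequality in $\ell_2$ gives
$$\sqrt{\mathbb E_{\hat M}[U|x]}\le\sqrt{\mathbb E_{M^*}[U|x]}+\sqrt{2Hz(x)} .$$
Squaring and applying Young's inequality,
$$z(x)+\mathbb E_{\hat M}[U|x]\le5H^2z(x)+(1+1/H)\,\mathbb E_{M^*}[U|x].$$
Apply this at each layer, with $U$ the expected remaining sum of $z$ under $(\hat M,\pi)$. Unrolling gives $\hat Z\le5eH^2Z\le14H^2Z$.

*Estimation error.* The weights $\mu_t$ factor into layerwise weights $\mu_{t,h}$. If layer $h$ produces the pair $x$ and outcome $o$, then
$$\log\frac{\mu_{t+1,h}(M_h^*)}{\mu_{t,h}(M_h^*)}=-\log\mathbb E_{\mu_t}\sqrt{\frac{M(o|x)}{M^*(o|x)}}\ge1-\mathbb E_{\mu_t}\sqrt{\frac{M(o|x)}{M^*(o|x)}} .$$
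Given the past and $x$, the right side has expectation $z_t(x)$. Summing over episodes and layers gives $\mathbb E\sum_tZ_t\le\log|\mathcal M|$. Together with (9), this proves the first claim.

For the second, take $\delta=\lambda_\gamma+1/\gamma$ and $\gamma=\sqrt{nT/(H\log|\mathcal M|)}$, and apply Theorem 4.3. If this $\gamma$ is below $2$, the trivial regret bound $T$ suffices. If $|\mathcal M|=1$, let $\gamma$ be arbitrarily large. ∎

**Proof of Theorem 6.3.** Apply Lemma B.3 to the regularized rule $P=T^{-1}\sum_tP_t$, with $m=n/2$ and $\epsilon=\sqrt{n/T}/8$. Then $m/\epsilon^2=32T$, so $T\delta_0$ is the claimed regret bound. For a constant estimate $v$ and $r=v+g$,
$$\mathrm{Reg}=T\operatorname{gap}(P(v),v+g),\qquad \mathrm{Err}=T\|g\|_{P(v)}^2 .$$

If some pair $(0,a)$ is not $\delta_0$-safe, take a violating $v$ and $g=0$. Otherwise, there are $v$, $a$ and $g\in\mathcal G$ with $g(a)=\epsilon$ such that $\pi=P(v)$ satisfies
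$$w_g(\pi,a)+\langle e_a-\pi,v\rangle>\delta_0 .$$
This implies $\operatorname{gap}(\pi,v+g)>\delta_0$. Since $(0,a)$ is safe, it also implies $w_g(\pi,a)>0$.

Writing $y=\|g\|_\pi$, we obtain $\gamma y^2<\epsilon+y$. If $y\ge\epsilon$, then $y<2/\gamma=32\epsilon/m\le\epsilon/2$, a contradiction. Hence $y<\epsilon$ and $y^2<2\epsilon/\gamma=1/T$, so $\mathrm{Err}\le1$. ∎
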